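# A near-optimal lower bound on the cost of subsampled methods with limited memory for logistic regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subsampled Newton and stochastic gradient methods are usually compared by the number of examples they read. We bound this number from below for $\ell_2$-regularized logistic regression with $N$ examples in the unit ball of $\mathbb R^n$ and regularization parameter at least $1/\kappa$. The bound holds for every method that combines fresh uniform subsamples with sweeps through the data in storage order and keeps $S$ bits between accesses. Its computations are unrestricted. Write $\kappa=\rho^2N$. If $\rho\ge C\ln^2N$, $n\ge\rho^3$ and $S\le\sqrt N/\rho^8$, then reaching twice the optimal value requires reading $\Omega(\sqrt{N\kappa}/\ln^2N)$ examples in the worst case. When $N$ is large compared with $n$, this memory can hold exact Hessians and higher derivatives. An accelerated variance-reduced gradient method attains the bound up to logarithmic factors with $O(n\ln(n\kappa))$ bits. For methods without sweeps, the lower bound extends to $S\le N/\rho^{12}$. The proof rests on a lower bound for pointer chasing in which every edge is sampled many times.

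## 1 Introduction

We study the minimization of

$$f(x)=\frac1N\sum_{i=1}^N\phi(a_i^Tx)+\frac\lambda2\|x\|^2,\qquad \phi(t)=\ln(1+e^{-t}),\tag{1}$$

where $x\in\mathbb R^n$, the labels are absorbed into the examples $a_i$, and $N$ is very large. If $\|a_i\|\le1$ and $1/\kappa\le\lambda\le1$, the condition number is $O(\kappa)$.

Bellavia, Krejić and Krklec Jerinkić [4] test their subsampled inexact Newton methods on this problem. They adapt the Hessian sample size and the forcing term to reduce the total work, which they measure in full function evaluations (FEV). One FEV amounts to reading $N$ examples. Their work raises the question of how far this cost can be reduced by any schedule of sample sizes and any use of curvature.

Accelerated variance reduction needs about $1+\sqrt{\kappa/N}$ FEV [1]. This is optimal for general convex components accessed through an oracle [23], but that argument does not apply to (1). One access reveals a whole component, so a method with unlimited memory needs only one FEV. For least squares, even memory for $O(n^2)$ numbers gives a cost of one FEV, whatever the conditioning. One may therefore hope that a Newton-type method also removes the effect of conditioning from (1).

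We show that no subsampled method with limited memory does so. The methods we consider may draw a fresh uniform subsample and do unlimited work on it. They may also sweep through all the examples in storage order. They keep $S$ bits between accesses. If $\kappa=\rho^2N$ and

$$\rho\ge C\ln^2N,\qquad n\ge\rho^3,\qquad Cn\ln(n\kappa)\le S\le\sqrt N/\rho^8,\tag{2}$$

with $C$ an absolute constant, then the best worst-case cost of reaching twice the optimal value is $\rho$ FEV, up to logarithmic factors.

For instance, take $\rho=N^{1/30}$ and $n=\lceil N^{1/10}\rceil$. The memory can then hold many exact Hessians, and yet a gradient method is optimal up to logarithmic factors. The parameter $\rho$ has a direct meaning in the experiments of [4], where $\lambda$ is of order $1/N$: up to a constant factor, it is the largest norm of an unscaled example.

The main difficulty is the random sampling. For the price of one sweep, a method can take $N$ adaptive stochastic steps. These can be polynomially more powerful than a sweep, so a lower bound on the number of passes does not bound the cost (see the end of Section 4). We show that a subsample which is compressed to $S$ bits is almost unaffected by the removal of a sparse random part of the data. We then hide the difficulty of the problem inside such a part.

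Section 2 defines the methods and states the upper bound. Section 3 proves the lower bound for a problem of following a path. Section 4 embeds that problem in (1) and gives the main results. Two auxiliary proofs are in the Appendix.

### 1.1 Related work

Convergence rates of subsampled Newton methods are derived in [4, 5, 19]. Woodworth and Srebro [23] proved tight oracle bounds for finite sums. Second-order oracles are treated in [2, 22, 24], and randomly partitioned data in [12], with lower bounds that restrict the form of the algorithm. Jin et al. [11] exploit the fact that a constant number of queries reveals a component of a linear model. We make no assumption on how the iterates are formed, and limit the memory instead.

The memory lower bounds for regression, linear prediction and convex optimization in [10, 14, 15, 21] concern memory that is at most about quadratic in $n$. Ours allows any fixed power of $n$ when $N$ is large enough. Munteanu et al. [16] show that one-pass summaries of the logistic loss need nearly linear space. Assadi, Karpov and Zhang [3] prove a trade-off between space and passes for planar linear programs. Neither result covers repeated random sampling.

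Several ideas in our proof have earlier sources. Lemma 3.3 follows the pointer-chasing argument of Nisan and Wigderson [18]. Pointer problems with randomly ordered input appear in [8], and trade-offs between memory and the number of independent samples in [9]. The observation that a short message says little about most of many independent coordinates is used, for example, in [20]. The chain of nearly orthogonal vectors in Section 4 goes back to Nemirovski [17]. To our knowledge, the treatment of repeated sampling together with sweeps is new, and so is the resulting bound for (1).

## 2 Subsampled methods with limited memory

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_{TV}$ for total variation distance and $I(\cdot\,;\cdot)$ for mutual information in nats. The minimizer of (1) is $x^*$, and $f^*=f(x^*)$. Throughout, $N\ge2$ and $S\ge1$.

**Assumption A1.** We have $\|a_i\|\le1$ for all $i$, $1/\kappa\le\lambda\le1$ and $\|x^*\|\le R$. The value $R=\infty$ is allowed.

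A method starts from a fixed state and repeats the following step.

> **Algorithm 2.1: one step of a method with $S$ bits**
>
> Given the state $\sigma\in\{0,1\}^S$, choose one of three actions.
>
> *Sample.* Choose $1\le D\le N^{9/10}$ and draw independent uniform indices $i_1,\dots,i_D$. Replace $\sigma$ by a function of $\sigma$ and all the pairs $(i_r,a_{i_r})$. The cost is $D$.
>
> *Sweep.* For $i=1,\dots,N$ in turn, replace $\sigma$ by a function of $\sigma$ and $(i,a_i)$. The cost is $N$.
>
> *Stop.* Return a vector $x$ determined by $\sigma$.

All choices and functions are arbitrary. They may depend on the parameters, including $\lambda$, and on the cost incurred so far. They may also use a random string of any length, which is independent of the drawn indices and is not counted as memory. A method *solves* a problem if it returns $x$ with $f(x)\le2f^*$ with probability at least $1/2$.

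A few comments on the scope of this definition are in order.

- The current subsample does not count as memory. Running conjugate gradients on it, or minimizing a subsampled function exactly, is free.
- Larger subsamples can be drawn in pieces. A subsample of size proportional to $N$ can also be selected by the random string and reread in sweeps, at a constant factor in cost.
- To sample $D\ge2$ indices without replacement, draw $2D$ and drop repetitions. This fails with probability at most $(4D/N)^{D+1}=O(N^{-3})$.

The definition thus includes finite-precision versions of the methods tested in [4], of stochastic gradient and SVRG-type methods, and of Newton, quasi-Newton and tensor methods whose stored quantities fit in $S$ bits. It excludes access to an index chosen by the method and passes in a fresh random order. Our bounds on $S$ also exclude tables with one entry per example.

**Theorem 2.1.** *Let $\kappa\ge N$. Some method with $O(n\ln(n\kappa))$ bits solves every problem satisfying A1 at expected cost $O(\sqrt{N\kappa}\ln\kappa)$.*

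In exact arithmetic this rate is known [1, 13]. The proof in the Appendix accounts for rounding, so that the upper and lower bounds refer to the same model.

## 3 Following a path with samples and sweeps

Let $V_0,\dots,V_L$ be disjoint sets of $W$ vertices. Let $\pi_j:V_{j-1}\to V_j$, $j=1,\dots,L$, be independent uniform bijections. The pairs $(u,\pi_j(u))$ are the *edges of layer $j$*. They form disjoint paths $P_1,\dots,P_W$, numbered by their first vertices. The *main path* is $P_1=(v_0,\dots,v_L)$. Its first vertex is known, and the task is to find $v_L$.

A *block* is a list, in uniformly random order, in which each edge occurs an independent Poisson$(1/L)$ number of times. Equivalently, it consists of a Poisson$(W)$ number of independent uniform edges.

A *walker* has a state of $S$ bits and runs for $p$ *epochs*. In each epoch it first receives $L$ independent blocks. It then makes a sweep, in which it receives $\pi_L,\pi_{L-1},\dots,\pi_1$ in this order. After each block, and after each $\pi_j$, it replaces its state by a deterministic function of the state and the item received. These functions may depend on the position in the schedule. The final state determines a list of at most $\ell$ vertices, where $\ell\ge1$.

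**Theorem 3.1.** *Let $1\le p\le L/30$. The list contains $v_L$ with probability at most $1/6$ in each of the following cases:*

*a) $\ell\le SL$ and $W\ge S^2L^{15}$;*

*b) the walker ignores the sweeps and $W\ge\ell SL^{10}$.*

Sweeps alone keep the layers conditionally independent, which is what the usual pointer-chasing argument needs. Blocks destroy this independence. We will restore it on a random bundle of paths that contains the main path.

Fix $M\ge1$ such that $q=M/W\le1/6$. Let $Z$ contain each of $2,\dots,W$ independently with probability $q$, independently of $\pi$. The *bundle* consists of $P_1$ and the paths $P_i$ with $i\in Z$. Its size $m=1+|Z|$ satisfies

$$E(1/m)=\frac{1-(1-q)^W}{qW}\le\frac1M.\tag{3}$$

We denote the total number of blocks by $B=pL$ and set $\eta=\sqrt{qS}$.

### 3.1 Sensitivity of one block

A *pattern* is a vector $k$ of $L$ nonnegative integers. For a path $P$, let $P[k]$ be the multiset that contains the $j$-th edge of $P$ exactly $k_j$ times. Let $\nu$ be the law of a pattern with independent Poisson$(1/L)$ entries. Since $\nu(0)=1/e$, the measure

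$$\nu'=\frac{\nu-q\delta_0}{1-q}$$

is a probability law, and $\nu\le2\nu'$.

Fix $\pi$, a position of a block in the schedule, the state at its start, and a multiset $Y$ of edges. Suppose that the walker receives

$$Y+\sum_{i=2}^WP_i[X_i]$$

in uniformly random order, where the patterns $X_i$ are independent. We denote the law of its next state by $\mathcal L(Y)$ when every $X_i$ has law $\nu$. We denote it by $\mathcal L_Z(Y)$ when $X_i=0$ for $i\in Z$ and $X_i$ has law $\nu'$ otherwise.

**Lemma 3.1.** *The following statements hold.*

*a) $E_Z\|\mathcal L_Z(Y)-\mathcal L(Y)\|_{TV}\le\eta$.*

*b) Fix $Z$ and $0\le t\le L$. Let $k$ be a pattern whose first $t$ entries vanish and whose other entries are independent Poisson$(1/L)$. Then*

$$\sum_{i\ge2,\ i\notin Z}E_k\big\|\mathcal L_{Z\cup\{i\}}(Y+P_i[k])-\mathcal L_{Z\cup\{i\}}(Y)\big\|_{TV}\le3\sqrt{SW}.$$

*Proof.* a) Draw the $X_i$ from $\nu$, and let $\sigma'$ be the next state. Independently, let $U$ contain each $i\ge2$ with probability $eq$. Put $Z=\{i\in U:X_i=0\}$. This set has the prescribed law. Given $Z$, the patterns are independent, with law $\delta_0$ on $Z$ and law $\nu'$ outside it. Hence $\sigma'$ has law $\mathcal L(Y)$, and its conditional law given $Z$ is $\mathcal L_Z(Y)$.

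Let $J_i=I(X_i;\sigma',X_2,\dots,X_{i-1})$. Independence and the chain rule give $\sum_iJ_i=I(X;\sigma')\le S\ln2$. For a fixed set $U$ they also give $I(X_U;\sigma')\le\sum_{i\in U}J_i$. Since $Z$ is a function of $(U,X_U)$,

$$I(Z;\sigma')\le I(X_U;\sigma'\mid U)\le eqS\ln2\le2qS.$$

The claim follows from Pinsker's and Jensen's inequalities.

b) Generate $\sigma'$ as in the definition of $\mathcal L_Z(Y)$. For $i\ge2$ outside $Z$, put $I_i=I(X_i;\sigma')$. Then $\sum_iI_i\le S\ln2$. Given $X_i=x$, the law of $\sigma'$ is $\mathcal L_{Z\cup\{i\}}(Y+P_i[x])$. Let $d_i(x)$ be its distance from $\mathcal L_Z(Y)$. Pinsker's inequality gives $E_{\nu'}d_i^2\le I_i/2$.

Both $\delta_0$ and the law of $k$ arise by conditioning $\nu$ on an event of probability at least $1/e$. Both are therefore bounded by $2e\nu'$. It follows that $d_i(0)$ and $E\,d_i(k)$ are at most $\sqrt{eI_i}$. By the triangle and Cauchy–Schwarz inequalities, the sum in the statement is at most $2\sqrt{eWS\ln2}\le3\sqrt{SW}$. $\Box$

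### 3.2 Removing the bundle from the blocks

Let $\omega_b$ be the pattern of the main path in block $b$. The sequence $\omega=(\omega_1,\dots,\omega_B)$ is independent of $(\pi,Z)$.

We define a *frontier* $F$ that depends on $\omega$ only. It starts at $0$. At block $b$ it is increased by one, repeatedly, as long as $F<L$ and $\omega_{b,F+1}>0$. At each sweep it is increased by one if $F<L$. Let $F_b$ be its value just after block $b$, and let $F_{\rm end}$ be its final value.

A block increases $F$ by at most $e^{1/L}-1\le2/L$ on average. Thus $E\,F_{\rm end}\le3p$, and

$$P(F_{\rm end}=L)\le3p/L.\tag{4}$$

Split $P_1[\omega_b]=Y_b+P_1[k_b]$, where $Y_b$ contains the edges of layers $1,\dots,F_b$. If $F_b<L$, then the first $F_b+1$ entries of $k_b$ vanish.

Given $(\pi,\omega,Z)$, we consider three Markov chains of states. They treat the sweeps identically. At block $b$ they use the following laws.

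| Process | Law of the next state | Part missing from the block |
|---|---|---|
| 0 | $\mathcal L(Y_b+P_1[k_b])$ | none |
| 1 | $\mathcal L(Y_b)$ | the main path beyond the frontier |
| 2 | $\mathcal L_Z(Y_b)$ | also the other paths of the bundle |

Process 0 is the true run. We write $E_r$ for expectation in Process $r$. We write $d_{rs}$ for the total variation distance between the joint laws of $(\pi,\omega,Z)$ and all the states in Processes $r$ and $s$.

Two of these chains can be coupled until they first disagree. This bounds their distance by the sum over $b$ of the expected distances between their transition laws, where the expectations may be taken in either chain. In Process 1, the set $Z$ is independent of $\pi$, $\omega$ and the states. Lemma 3.1a therefore gives

$$d_{12}\le B\eta.\tag{5}$$

To analyze Process 2 we need the following lemma, which is proved in the Appendix.

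**Lemma 3.2.** *Let $\tau$ be a uniform bijection between two sets of size $m$, and let $T$ be a discrete random variable. Then*

$$\frac1m\sum_uE\big\|\mathrm{Law}(\tau(u)\mid T)-\mathrm{Unif}\big\|_{TV}\le\sqrt{I(\tau;T)/m}.$$

Let $\mathcal G$ consist of $\omega$, $Z$, the paths outside the bundle, and the patterns and orderings used to form the blocks of Process 2. An ordering is regarded as a permutation of the labels (path, layer, copy), so it is independent of $\pi$.

The data $\mathcal G$ determine the set $Q_j$ of bundle vertices in $V_j$. Given $\mathcal G$, the restrictions $\tau_j:Q_{j-1}\to Q_j$ of the $\pi_j$ are independent uniform bijections. Put $\varepsilon=L\sqrt{pS/M}$, or $\varepsilon=0$ if the walker ignores the sweeps.

**Lemma 3.3.** *In Process 2, fix a block $b$, let $\sigma$ be the state at its start, and put $j=F_b+1$. On the event $F_b<L$ let*

$$\delta=\big\|\mathrm{Law}(v_j\mid\mathcal G,\sigma,v_0,\dots,v_{j-1},\tau_{j+1},\dots,\tau_L)-\mathrm{Unif}(Q_j)\big\|_{TV},$$

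*and let $\delta=0$ otherwise. Then $E_2\delta\le\varepsilon$. The same holds with $\sigma$ the final state, $j=L$, and the event $F_{\rm end}<L$.*

*Proof.* Condition on $\mathcal G$. We describe the run as a public conversation in which player $j$ holds $\tau_j$. There are two kinds of messages.

- In each sweep, player $j$ announces the state reached after layer $j$.
- Player $j$ announces $v_j=\tau_j(v_{j-1})$ when the frontier reaches $j$. If this happens at a block, the announcement precedes the block. If it happens at a sweep, the announcement comes immediately before layer $j$ is read.

After the run, the remaining vertices are announced in order.

Block $b$ is determined by $\mathcal G$ and $v_0,\dots,v_{F_b}$. The transcript therefore determines every state reached so far. The order of the speakers is fixed by $\omega$, and each message is a function of the earlier transcript and the speaker's input. Hence the $\tau_j$ remain independent given the transcript, and a message changes only the conditional law of its speaker's input.

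Player $j$ is silent between the announcements of $v_{j-1}$ and $v_j$, where $v_0$ counts as announced at the start. Indeed, if $v_{j-1}$ is announced during a sweep, then that sweep has already read layer $j$. A later sweep that starts with frontier $j-1$ announces $v_j$ before it reads layer $j$.

Let $T_j$ be the transcript just before $v_j$ is announced, and put

$$\varepsilon_j=E\|\mathrm{Law}(v_j\mid T_j)-\mathrm{Unif}(Q_j)\|_{TV}.$$

Then $\varepsilon_1=0$. For $j\ge2$, the law of $\tau_j$ is the same given $T_j$ as given $T_{j-1}$. Define

$$d(u)=\|\mathrm{Law}(\tau_j(u)\mid T_{j-1})-\mathrm{Unif}(Q_j)\|_{TV}\in[0,1].$$

This function is determined by $T_{j-1}$, so Lemma 3.2 gives

$$\varepsilon_j=E\,d(v_{j-1})\le\varepsilon_{j-1}+\frac1m\sum_{u\in Q_{j-1}}E\,d(u)\le\varepsilon_{j-1}+\sqrt{I(\tau_j;T_{j-1})/m}.$$

Only the messages of player $j$ contribute to this mutual information, and they consist of at most $p$ states. Thus $\varepsilon_j\le L\sqrt{pS/m}$ for every $j$. If the sweeps are ignored, then $\varepsilon_j=0$.

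In both cases of the lemma, $T_j$ determines $\sigma$ and $v_0,\dots,v_{j-1}$. Given $T_j$, the vertex $v_j$ is independent of $\tau_{j+1},\dots,\tau_L$. By convexity, conditioning on less information cannot increase the expected distance. Hence $E_2(\delta\mid\mathcal G)\le\varepsilon_j$ on the stated event. Averaging over $\mathcal G$ and using (3) completes the proof. $\Box$

### 3.3 Proof of Theorem 3.1

It remains to bound $d_{01}$. Lemma 3.1 does not apply to the main path directly, because that path is not chosen at random. We will exchange it for a random path of the bundle in Process 2, and then return to Process 1.

Fix a block $b$. For $i\in\{1\}\cup Z$, put

$$\Gamma_i=\|\mathcal L_Z(Y_b+P_i[k_b])-\mathcal L_Z(Y_b)\|_{TV},\qquad\bar\Gamma=\frac1m\sum_{i\in\{1\}\cup Z}\Gamma_i.$$

These quantities lie in $[0,1]$. They are functions of $(\pi,\omega,Z)$ and the state $\sigma$ at the start of the block. Two applications of Lemma 3.1a, followed by (5), give

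$$\Delta_b:=E_1\|\mathcal L(Y_b+P_1[k_b])-\mathcal L(Y_b)\|_{TV}\le2\eta+E_1\Gamma_1\le(B+2)\eta+E_2\Gamma_1.\tag{6}$$

If $F_b=L$, then every $\Gamma_i$ vanishes. Otherwise let $j=F_b+1$. The multiset $P_i[k_b]$ has edges only in layers beyond $j$. It is therefore determined by $\omega$, by $\tau_{j+1},\dots,\tau_L$, and by the vertex $w_i$ of $P_i$ in $V_j$. Both $Y_b$ and the map $\mathcal L_Z(\cdot)$ are determined by $\mathcal G$, $\sigma$ and $v_0,\dots,v_{j-1}$.

Thus $\Gamma_i=\Phi(w_i)$, where $\Phi:Q_j\to[0,1]$ is determined by the data on which Lemma 3.3 conditions. Moreover $w_1=v_j$, and $\bar\Gamma$ is the mean of $\Phi$ over $Q_j$. Lemma 3.3 and (5) yield

$$E_2\Gamma_1\le\varepsilon+E_2\bar\Gamma\le\varepsilon+B\eta+E_1\bar\Gamma.\tag{7}$$

In Process 1, condition on $\pi$, $\sigma$, $\omega_1,\dots,\omega_{b-1}$ and the first $t=\min\{F_b+1,L\}$ entries of $\omega_b$. This fixes $Y_b$. The index $t$ is a stopping time for the entries of $\omega_b$, so $k_b$ has the law required in Lemma 3.1b. The set $Z$ keeps its original law and is independent of $k_b$.

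Adding an element to $Z$ multiplies its probability by $q/(1-q)$. Lemma 3.1b and (3) then give

$$\begin{aligned}E_1\frac1m\sum_{i\in Z}\Gamma_i&=\frac q{1-q}\,E_1\frac1{m+1}\sum_{i\ge2,\ i\notin Z}\big\|\mathcal L_{Z\cup\{i\}}(Y_b+P_i[k_b])-\mathcal L_{Z\cup\{i\}}(Y_b)\big\|_{TV}\\&\le\frac q{1-q}\cdot\frac{3\sqrt{SW}}M\le4\sqrt{S/W}\le4\eta.\end{aligned}$$

The term $i=1$ adds at most $1/M$ to $E_1\bar\Gamma$. Together with (6) and (7), this shows that

$$d_{01}\le\sum_b\Delta_b\le B\big((2B+6)\eta+\varepsilon+1/M\big).\tag{8}$$

In Process 2, the list contains $v_L$ with probability at most $3p/L+\varepsilon+\ell/M$. This follows from (3), (4) and the last assertion of Lemma 3.3. We add (5) and (8) and use $B\ge30$. The probability of success in the true run is then at most

$$\frac{3p}L+3B^2\eta+(B+1)\varepsilon+\frac{B+\ell}M.$$

Take $M=SL^7$ in case a) and $M=\ell L^2$ in case b). In both cases $q\le L^{-8}$, $\eta\le L^{-4}$, $\varepsilon\le L^{-2}/\sqrt{30}$ and $B\le L^2/30$. The four terms are at most $1/10$, $1/300$, $1/80$ and $1/25$. Their sum is less than $1/6$. $\Box$

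## 4 The cost of logistic regression

### 4.1 The hard problems

Let $30\le L\le N/4$, $W=\lfloor N/(2L)\rfloor$ and $\beta=6\ln N$. We first assign a vector to every vertex.

**Lemma 4.1.** *There is an absolute constant $C_1$ with the following property. If $n-1\ge C_1L^3\ln^5N$, then there are unit vectors $c_u\in\mathbb R^{n-1}$ such that*

$$|c_u^Tc_v|\le\frac1{50\beta^2L}\qquad(u\ne v),\tag{9}$$

*and such that, with probability at least $9/10$ over $\pi$, the vector $y=\sum_{j=0}^Lc_{v_j}$ satisfies*

$$|c_u^Ty-\mathbf 1_{\{u\in P_1\}}|\le\frac1{16L}\qquad\text{for every vertex }u.\tag{10}$$

*Proof.* Give the $c_u$ independent entries $\pm(n-1)^{-1/2}$. By Hoeffding's inequality, a single inequality in (9) fails with probability at most $2\exp(-(n-1)/(5000\beta^4L^2))$. For fixed $\pi$, a single inequality in (10) fails with probability at most $2\exp(-(n-1)/(1024L^3))$. Both bounds are at most $N^{-4}$ when $C_1$ is large.

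There are at most $N$ vertices. By the union bound and Markov's inequality, the vectors fail to have the stated properties with probability at most $N^{-2}+10N^{-3}<1$. $\Box$

Fix these vectors, and write $x=(z,h)\in\mathbb R^{n-1}\times\mathbb R$. Each edge $(u,v)$ gives the example

$$a_{uv}=\tfrac13(c_v-c_u,\ 1).$$

These examples are stored by layers, from $L$ down to $1$, and within each layer in a fixed order of $u$. They are followed by $N-LW\ge2L$ examples that do not depend on $\pi$. Each of these equals

$$a'=\tfrac13\Big(\frac{c_{v_0}}{2L},\ -1\Big)\qquad\text{or}\qquad a''=\tfrac13(0,\ 1),$$

and each of the two occurs at least $L$ times. All examples have norm at most one. We set

$$\lambda=\frac1{100N\beta^2L^2},\qquad\Lambda(x)=\Big\{u\in V_L:\ c_u^Tz>\frac{\|z\|}{5\beta\sqrt L}\Big\}.$$

**Lemma 4.2.** *For every $x$ we have $|\Lambda(x)|\le50\beta^2L$. If (10) holds and $f(x)\le2f^*$, then $\|x\|\le10\beta L^{3/2}$ and $v_L\in\Lambda(x)$.*

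*Proof.* Let $s=|\Lambda(x)|>0$. The Cauchy–Schwarz inequality and (9) give

$$\frac{s^2}{25\beta^2L}\le\Big\|\sum_{u\in\Lambda(x)}c_u\Big\|^2\le s+\frac{s^2}{50\beta^2L}.$$

This proves the first assertion.

Assume (10), and put $\bar x=(4L\beta y,\beta)$. The two endpoints of an edge are either both on $P_1$ or both off it. Hence $3a_{uv}^T\bar x\ge\beta/2$. Also $3a'^T\bar x=2\beta c_{v_0}^Ty-\beta\ge\beta/2$ and $3a''^T\bar x=\beta$. Finally, $\|y\|^2=\sum_jc_{v_j}^Ty\le2L$. We obtain

$$a_i^T\bar x\ge\beta/6=\ln N\quad(i=1,\dots,N),\qquad\|\bar x\|^2\le33\beta^2L^3.\tag{11}$$

Since $\phi(t)\le e^{-t}$, it follows that $Nf^*\le1+33L/200\le L/4$.

If $f(x)\le2f^*$, then $Nf(x)\le L/2$. The regularization term gives $\|x\|^2\le100\beta^2L^3$.

Let $\bar t$ be the mean of $a_{uv}^Tx$ over the $L$ edges of $P_1$. Apply the inequality $\phi(t)\ge\ln2-t/2$ separately to these edges, to $L$ copies of $a'$ and to $L$ copies of $a''$. It shows that $\bar t$, $a'^Tx$ and $a''^Tx$ are all at least $2\ln2-1>1/3$. The sum along the path telescopes, and

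$$c_{v_L}^Tz=3L\big(\bar t+2a'^Tx+a''^Tx\big).\tag{12}$$

Thus $c_{v_L}^Tz>4L$, whereas $\|z\|/(5\beta\sqrt L)\le2L$. $\Box$

### 4.2 The lower bound

**Theorem 4.1.** *There are absolute constants $c,C>0$ with the following property. Let*

$$K=\min\Big\{\sqrt{\kappa/N},\ \ R^{2/3},\ \ n^{1/3},\ \ (N/S^2)^{1/16}\Big\},$$

*and assume that $K\ge C\ln^2N$. Suppose that a method of the form of Algorithm 2.1, with $S$ bits, solves every problem that has $N$ examples in $\mathbb R^n$ and satisfies A1. Then its expected cost on some such problem is at least*

$$c\,\frac{NK}{\ln^2N}.$$

*If the method never sweeps, the last term in $K$ may be replaced by $(N/S)^{1/12}$.*

*Proof.* Put $L=\lfloor c_0K/\ln^2N\rfloor$ and $p=\lfloor L/30\rfloor$. Choose the absolute constant $c_0$ small, and then $C$ so large that $L\ge30$. Let $S'=\lceil50\beta^2\rceil S$ and $\ell=\lceil50\beta^2\rceil L$.

We have $K\le N^{1/12}$ and $W\ge N/(4L)$. By the definition of $K$, Lemma 4.1 applies, and

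$$1/\lambda\le\kappa,\qquad10\beta L^{3/2}\le R,\qquad N^{9/10}\le W/4.$$

We also have $W\ge S'^2L^{15}$, or $W\ge\ell S'L^{10}$ in the version without sweeps. By Lemma 4.2, the problem constructed above satisfies A1 whenever (10) holds.

Suppose that the expected cost is at most $pN/200$ on every problem satisfying A1. Abort the method when its cost would exceed $T=pN/20$. By Markov's inequality and Lemma 4.2, it still returns $x$ with $v_L\in\Lambda(x)$ with probability at least

$$\tfrac9{10}\big(\tfrac12-\tfrac1{10}\big)=0.36.$$

We simulate the method by a walker that stores its state and its cost. These fit in $S'$ bits.

An edge determines the corresponding example and its index. A uniform edge is turned into a uniform example by keeping it with probability $LW/N$, and otherwise substituting a uniform choice among the last $N-LW$ examples.

During a block, the walker serves successive sample requests from the unused entries, as long as enough remain. It discards the other entries without looking at them, so the samples have the correct law. If the method requests a sweep, the walker waits for the sweep that ends the current epoch. It appends the last $N-LW$ examples when it processes layer $1$.

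By Chebyshev's inequality, all blocks have at least $W/2$ entries except with probability $4pL/W\le0.01$. On this event, consider an epoch by whose end the method has not stopped. Either it made a sweep, or it used at least $W/4$ entries of every block. In both cases its cost grew by at least $N/16$. Since $T<pN/16$, the simulation finishes within $p$ epochs.

The walker returns $\Lambda(x)$, or the empty list if the method has returned nothing. It succeeds with probability at least $0.35$. By averaging, we can fix the random string and the auxiliary coins without lowering this probability. This contradicts Theorem 3.1. $\Box$

**Corollary 4.1.** *Let $\kappa=\rho^2N$ and $R=\infty$, and assume (2) with a sufficiently large absolute constant $C$. Among methods of the form of Algorithm 2.1 with $S$ bits, the least worst-case expected cost of solving the problems that satisfy A1 is*

$$\Omega\big(\sqrt{N\kappa}/\ln^2N\big)\qquad\text{and}\qquad O\big(\sqrt{N\kappa}\,\ln N\big).$$

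*Proof.* Under (2) we have $K=\rho$ and $N\le\kappa\le N^2$. Apply Theorems 4.1 and 2.1. $\Box$

The same data are hard for maximum-margin classification. The *margin* of a unit vector $x$ is $\min_ia_i^Tx$.

**Corollary 4.2.** *Let $K=\min\{\gamma^{-2/3},n^{1/3},(N/S^2)^{1/16}\}\ge C\ln^2N$. Consider sets of $N$ examples in the unit ball of $\mathbb R^n$ whose best margin is at least $\gamma>0$. Suppose that a method of the form of Algorithm 2.1, with $S$ bits, attains half the best margin with probability at least $1/2$ on each such set. Then its worst-case expected cost is $\Omega(NK/\ln^2N)$.*

*Proof.* Choose $L$ as in Theorem 4.1. When (10) holds, (11) shows that the best margin is at least $1/(35L^{3/2})\ge\gamma$. By (12), a unit vector with half the best margin satisfies $c_{v_L}^Tz\ge12/(70\sqrt L)$. Hence $v_L\in\Lambda(x)$, and the rest of the proof is unchanged. $\Box$

We close with three comments.

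First, a bound for sweeps alone would not imply Theorem 4.1. Repeat every example of a hard problem $r$ times in a row, where $r=\lceil\kappa/N\rceil$. The objective is unchanged, and a method that only sweeps still needs $\Omega(K/\ln^2N)$ sweeps. With sampling, however, Theorem 2.1 solves the new problem in $O(\ln(rN))$ FEV.

Second, the term $R^{2/3}$ agrees, up to logarithmic factors, with the number of linear solves used in exact arithmetic by the accelerated Newton-type method of [7]. Curvature can therefore help when $\|x^*\|$ is small, and Theorem 4.1 limits the size of the gain.

Third, the results are asymptotic, and we do not claim that the exponents $1/3$, $1/16$ and $1/12$ are sharp. The proof does not cover methods that use sweeps and keep more than about $\sqrt N$ bits.

## 5 Appendix

**Proof of Lemma 3.2.** Carlen, Lieb and Loss [6] proved that an $m\times m$ matrix $A$ with rows $A_u$ satisfies

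$$|\mathrm{perm}\,A|\le\frac{m!}{m^{m/2}}\prod_u\|A_u\|.$$

Let $\mathsf P$ be a law on bijections, with marginals $p_{uv}=\mathsf P(\tau(u)=v)$. Take $A_{uv}=\sqrt{mp_{uv}}$. Each row has norm $\sqrt m$, so $E_{\rm Unif}\prod_uA_{u,\tau(u)}\le1$. The variational inequality for relative entropy gives

$$\frac12\sum_u\mathrm{KL}(p_{u\cdot}\|\mathrm{Unif})=E_{\mathsf P}\ln\prod_uA_{u,\tau(u)}\le\mathrm{KL}(\mathsf P\|\mathrm{Unif}).$$

Apply this to the law of $\tau$ given $T$ and average over $T$. The right side becomes $I(\tau;T)$. Pinsker's and Jensen's inequalities finish the proof. $\Box$

**Proof of Theorem 2.1.** We use a loopless accelerated iteration of the type analyzed in [1, 13]. The functions $f_i(x)=\phi(a_i^Tx)+\frac\lambda2\|x\|^2$ are convex and have 2-Lipschitz gradients. Put $\mu=1/\kappa$, $\theta=\frac12\sqrt{N/\kappa}$ and $\alpha=6\theta$. Start from $w=z=0$. In each iteration, draw one index $i$ and compute

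$$y=\theta z+(1-\theta)w,\qquad g=\nabla f_i(y)-\nabla f_i(w)+\nabla f(w),$$

$$z^+=\frac{\alpha z+\mu y-g}{\alpha+\mu},\qquad u=\theta z^++(1-\theta)w.$$

With probability $1/N$, set $w^+=u$ and compute its gradient by a sweep. Otherwise set $w^+=w$. After an initial sweep, the expected cost of an iteration is $2$.

Let $H=f(w)-f(y)-\nabla f(y)^T(w-y)\ge0$. We have $Eg=\nabla f(y)$. Convexity and smoothness of the $f_i$ give $E\|g-\nabla f(y)\|^2\le4H$. By smoothness and Young's inequality,

$$f(u)\le f(y)+(1-\theta)g^T(w-y)+\tfrac18\|g-\nabla f(y)\|^2+\theta\Big(g^T(z^+-y)+\tfrac\alpha2\|z^+-z\|^2\Big).$$

The point $z^+$ minimizes $g^T(v-y)+\frac\mu2\|v-y\|^2+\frac\alpha2\|v-z\|^2$ over $v$. Compare it with $v=x^*$, and use the $\mu$-strong convexity of $f$ and $\theta\le1/2$. This gives

$$E\Big(f(u)-f^*+\tfrac{\theta(\alpha+\mu)}2\|z^+-x^*\|^2\Big)\le(1-\theta)(f(w)-f^*)+\tfrac{\theta\alpha}2\|z-x^*\|^2.$$

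Consequently the function

$$\Psi=f(w)-f^*+\frac{\theta(\alpha+\mu)}{2N}\|z-x^*\|^2$$

satisfies $E\Psi^+\le(1-r)\Psi$ with $r=1/(4\sqrt{N\kappa})$. Also $\Psi_0\le3\kappa$ and $\|\nabla\Psi\|^2\le4\Psi$. In particular, $\sqrt\Psi$ is 1-Lipschitz in $(w,z)$.

Now store $w$, $z$ and the partial sums of the gradient on a grid of mesh $\delta$. An iteration then differs from the exact one, started at the same point, by at most $\delta'=4\kappa N\sqrt n\,\delta$. Minkowski's inequality gives

$$\sqrt{E\Psi_k}\le(1-r)^{k/2}\sqrt{3\kappa}+2\delta'/r.$$

Take $1/\delta$ to be a sufficiently large fixed power of $n\kappa$. Then $E\Psi_k\le1/(100\kappa)$ for some $k=O(\sqrt{N\kappa}\ln\kappa)$. By considering $\|x\|\le1$ and $\|x\|>1$ separately, we find $f^*\ge\min\{\phi(1),\lambda/2\}\ge0.3/\kappa$. Hence $f(w)\le2f^*$ with probability at least $29/30$.

Finally, $\Psi\ge(\|w-x^*\|^2+\|z-x^*\|^2)/(2\kappa)$, and $E\Psi=O(\kappa)$ at every iteration. By Markov's inequality and the union bound, all stored numbers stay below a fixed power of $\kappa$ with probability at least $9/10$. The method aborts if this fails. It uses $O(n\ln(n\kappa))$ bits and succeeds with probability greater than $1/2$. $\Box$

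## References

1. Z. Allen-Zhu, Katyusha: the first direct acceleration of stochastic gradient methods, *J. Mach. Learn. Res.* 18 (2018).
2. Y. Arjevani, O. Shamir, Oracle complexity of second-order methods for finite-sum problems, ICML 2017.
3. S. Assadi, N. Karpov, Q. Zhang, Distributed and streaming linear programming in low dimensions, arXiv:1903.05617.
4. S. Bellavia, N. Krejić, N. Krklec Jerinkić, Subsampled inexact Newton methods for minimizing large sums of convex functions, arXiv:1811.05730.
5. R. Bollapragada, R. H. Byrd, J. Nocedal, Exact and inexact subsampled Newton methods for optimization, *IMA J. Numer. Anal.* 39 (2019).
6. E. Carlen, E. H. Lieb, M. Loss, An inequality of Hadamard type for permanents, *Methods Appl. Anal.* 13 (2006).
7. Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, K. Tian, Acceleration with a ball optimization oracle, NeurIPS 2020.
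8. A. Chakrabarti, G. Cormode, A. McGregor, Robust lower bounds for communication and stream computation, STOC 2008.
9. M. Crouch, A. McGregor, G. Valiant, D. P. Woodruff, Stochastic streams: sample complexity vs. space complexity, ESA 2016.
10. Y. Dagan, G. Kur, O. Shamir, Space lower bounds for linear prediction in the streaming model, COLT 2019.
11. Y. Jin, I. Karmarkar, A. Sidford, J. Wang, Reusing samples in variance reduction, arXiv:2509.02526.
12. J. D. Lee, Q. Lin, T. Ma, T. Yang, Distributed stochastic variance reduced gradient methods and a lower bound for communication complexity, arXiv:1507.07595.
13. Z. Li, ANITA: an optimal loopless accelerated variance-reduced gradient method, preprint, 2021.
14. A. Marsden, V. Sharan, A. Sidford, G. Valiant, Efficient convex optimization requires superlinear memory, COLT 2022.
15. M. Menart, A. Nikolov, O. Shamir, Stronger memory-query tradeoffs for convex optimization: the limitations of subquadratic memory, arXiv:2607.24827.
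16. A. Munteanu, C. Schwiegelshohn, C. Sohler, D. P. Woodruff, On coresets for logistic regression, arXiv:1805.08571.
17. A. Nemirovski, On parallel complexity of nonsmooth convex optimization, *J. Complexity* 10 (1994).
18. N. Nisan, A. Wigderson, Rounds in communication complexity revisited, *SIAM J. Comput.* 22 (1993).
19. F. Roosta-Khorasani, M. W. Mahoney, Sub-sampled Newton methods, *Math. Program.* 174 (2019).
20. O. Shamir, Fundamental limits of online and distributed algorithms for statistical learning and estimation, arXiv:1311.3494.
21. V. Sharan, A. Sidford, G. Valiant, Memory-sample tradeoffs for linear regression with small error, STOC 2019.
22. A. Tsedenov, D. Kovalev, An optimal second-order algorithm for finite-sum optimization under average smoothness and convexity, arXiv:2610.10495.
23. B. Woodworth, N. Srebro, Tight complexity bounds for optimizing composite objectives, NeurIPS 2016.
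24. X. Zhang, L. Chen, Z. Li, J. Zhang, Near-optimal second-order convex finite-sum optimization under individual smoothness, arXiv:2610.42040.
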